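# Testing Regression Models With Fewer Observations Than Regressors

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Consider a recursive system $M$ of regression equations

$$x_i=\sum_{j<i}a_{ij}x_j+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent Gaussian errors of mean zero and positive variance, in which certain coefficients are declared to vanish. Write $\gamma$ for the vector of these coefficients, and $\theta$ for the remaining coefficients together with the error variances. To test $M$ is to test $\gamma=0$ with $\theta$ unknown. A test is *exact* if, like the $t$-test, it rejects a true model with the same probability $\alpha$ whatever the value of $\theta$.

Pearl and Meshkat [1999] showed that the required regressions can often be shortened by conditioning on separators instead of parents. The saving ends at the smallest separator, and a partial correlation with $m$ conditioning variables cannot be tested until the sample has more than $m$ observations. Is this a limit on what small samples can reveal, or only a limit of the regression method?

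We show that it is a limit of the method. A sufficient sample size is found as follows.

**Peeling Procedure**

1. Draw the diagram of $M$ and ignore the directions of the arrows.
2. Repeatedly delete a node of smallest degree. Let $k$, the *degeneracy* of the diagram, be the largest degree met at a deletion.
3. Take $k+2$ observations.

For almost every $\theta$, every nonzero $\gamma$ is then detected by an exact test. The numbers of variables, parents and separating nodes play no role, and the bound is within one observation of the best possible in terms of $k$.

The result comes from a principle that applies to every rationally parametrized Gaussian model. If the model implies a polynomial relation between $N$ vectors and their products with the inverse covariance matrix, then any violation of that relation is detected by an exact test on $N$ observations. For Markov fields we also determine precisely which alternatives can be detected, and show that this principle loses at most one observation.

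## 2 AN EXAMPLE

Let a cause $u$ act on a response $v$ through $m\ge 2$ mediators:

$$u=\epsilon_0,\qquad z_l=a_lu+\epsilon_l\quad(l=1,\dots,m),\qquad v=\sum_l b_lz_l+\gamma u+\epsilon_{m+1}. \tag{2}$$

The hypothesis $\gamma=0$ says that there is no direct effect. The diagram has degeneracy 2, but the only separator of $u$ and $v$ is the set of all $m$ mediators.

Three observations suffice here, for every $m$. Regard $u,z_1,\dots,z_m,v$ as data vectors in $\mathbb R^3$, with joint density $g$. Define

$$R_l=(z_l\times u)\cdot\nabla_{z_l},\qquad D_l=(z_l\times u)\cdot\nabla_v,$$

and let $J,J_0,J_l$ be the first components of $v\times\nabla_v$, $u\times\nabla_v$ and $z_l\times\nabla_v$.

The operator $R_l$ rotates $z_l$ about $u$, which preserves $\|z_l-a_lu\|$. It therefore acts only on the factor of $g$ belonging to $v$. Also, $\nabla_vg$ is parallel to $v-\sum_lb_lz_l-\gamma u$. These two facts give

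$$R_lg=-b_lD_lg,\qquad Jg=\sum_lb_lJ_lg+\gamma J_0g. \tag{3}$$

The operators $D_1,\dots,D_m,J_0,\dots,J_m$ commute, so the unknown $b_l$ can be eliminated. Put $D=\prod_lD_l$ and

$$L=DJ+\sum_lJ_l\Big(\prod_{l'\ne l}D_{l'}\Big)R_l .$$

Then $L$ contains no parameters, and (3) yields

$$Lg=\gamma\,DJ_0g. \tag{4}$$

Take a smooth function $f$ of compact support and put $\psi=L^tf$, where $L^t$ is the formal transpose of $L$. This bounded statistic has mean $\gamma\int f\,DJ_0g$, which vanishes throughout the model. After a Fourier transform in $v$, the operator $DJ_0$ is multiplication by a nonzero polynomial, so $DJ_0g\neq0$. Hence at any parameter point with $\gamma\ne0$, some $f$ gives $\psi$ a positive mean. Scale $f$ so that $|\psi|\le1$, and reject with probability

$$\alpha+\alpha(1-\alpha)\psi. \tag{5}$$

This test is exact, and its power at that point exceeds $\alpha$.

## 3 THEORETICAL BACKGROUND

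The data form an $n\times N$ matrix $X$ with rows $x_1,\dots,x_n$. Its columns are independent Gaussian vectors with mean zero and covariance $K^{-1}$. (Unknown means cost one further observation.) The density of $X$ is proportional to

$$g_K(X)=\exp\left(-\tfrac12\operatorname{tr}X^TKX\right),$$

and we use this formula for complex symmetric $K$ as well.

A *model* is a set of positive definite matrices $K(\theta)$, where $K(\cdot)$ is a rational map on a nonempty open set of real parameters. Its *variety* is its Zariski closure among complex symmetric matrices, and is irreducible. Tests may be randomized, and $0<\alpha<1$.

**Definition 1 (detectability)** *A* contrast *for a model $M$ is a bounded measurable statistic $\psi(X)$ with $E_K\psi=0$ for all $K\in M$. A positive definite matrix $K_0$ is* detectable from $N$ observations *if $E_{K_0}\psi\neq0$ for some contrast $\psi$.*

By (5), $K_0$ is detectable if and only if some exact test has power greater than $\alpha$ at $K_0$.

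**Theorem 1** *Let $M$ be a recursive regression model whose diagram has degeneracy $k$. There is a set $\mathcal E$ of values of $\theta$, contained in the zero set of a nonzero polynomial, such that:*

*(i) every alternative $(\theta,\gamma)$ with $\theta\notin\mathcal E$ and $\gamma\ne0$ is detectable from $k+2$ observations;*

*(ii) a single exact test on $2k+4$ observations has power at least $\alpha$ everywhere, and greater than $\alpha$ at all these alternatives.*

*On the other hand:*

*(iii) for every $k\ge1$ there is a model of degeneracy $k$ for which no alternative is detectable from $k$ observations.*

Part (ii) applies, in particular, to data that come in independent groups of size $2k+4$, each group having its own parameters. Under $M$, the number of groups that reject is exactly binomial. Suppose instead that the groups' parameters are drawn independently from a law in which $\theta$ has a density and $\gamma\ne0$ has positive probability. Then the binomial test is consistent as the number of groups grows, even if no group is large enough to fit the regressions.

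The general principle concerns linear differential operators $L$ in the entries of $X$, with complex polynomial coefficients. We say that $L$ *annihilates* a set $V$ of matrices if $Lg_K=0$ for all $K\in V$.

**Theorem 2** *Let $V$ be an irreducible variety of symmetric matrices. Let $h(X,Y)$ be a polynomial in two $n\times N$ matrices such that*

$$h(X,KX)=0\quad\text{for all }K\in V\text{ and all }X. \tag{6}$$

*If $K_0$ is symmetric and $h(X,K_0X)$ is not identically zero, then some operator $L$ annihilates $V$ and has $Lg_{K_0}\ne0$. If moreover $V$ is the variety of a model and $K_0$ is positive definite, then $K_0$ is detectable from $N$ observations.*

No restriction is placed on the number of parameters, which may exceed the number $nN$ of recorded values.

The existence of $h$ is decided by a rank. Let $\Lambda_N(V)$ be the Zariski closure of the set of pairs $(X,KX)$ with $K\in V$. It is irreducible, and

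$$\dim\Lambda_N(V)=nN+r_N(V),$$

where $r_N(V)$ is the largest rank, over all $X$ and all smooth points $K$ of $V$, of the map $E\mapsto EX$ on the tangent space at $K$. For a model, $r_N$ is the rank of the Jacobian of $\theta\mapsto K(\theta)X$ at a generic point. It is nondecreasing in both $N$ and $V$.

**Theorem 3** *Let $V\subseteq V'$ be irreducible varieties of symmetric matrices. Some operator annihilates $V$ but not $V'$ if and only if $r_N(V')>r_N(V)$.*

The usual exact tests of graphical models rest either on regressions [Pearl and Meshkat, 1999; Verzelen and Villers, 2009; van der Zander et al., 2019] or on conditioning on a sufficient statistic [Huang and Janson, 2020; Lin et al., 2023]. Conditioning does not help in model (2). There the minimal sufficient statistic consists of all entries of $XX^T$ except $u\cdot v$, and for $N\le m$ these determine $u\cdot v$ as well.

The closest earlier idea is that of Wijsman [1958], developed further in [Linnik, 1968]. It obtains exact tests for curved exponential families by applying differential operators to functions of the sufficient statistic. That statistic must have a density, which for model (1) requires more observations than any node has parents. We instead apply operators to the raw data, in the manner of [Stein, 1972].

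Eliminating nuisance parameters from moment conditions is the subject of [Bonhomme, 2012], and elimination among differential operators is familiar from [Zeilberger, 1990]. Our proof of Theorem 2 uses the standard comparison of good filtrations [Coutinho, 1995], and is in the spirit of Kashiwara's [1976] bound on the characteristic variety of a proper direct image.

From algebraic geometry we use the Nullstellensatz, elementary dimension theory, and two further facts.

- **(A)** The image of a complex variety under a polynomial map is constructible, so its Euclidean and Zariski closures agree.
- **(B)** If $R\subseteq S$ are finitely generated domains over $\mathbb C$, the elements of $S$ that are integral over $R$ form a finitely generated $R$-module.

Fact (B) follows from Noether's finiteness theorem [Eisenbud, 1995, Corollary 13.13], since the algebraic elements of a finitely generated field extension form a finite extension.

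## 4 PROOF OF THEOREM 1

We prove Theorems 2 and 3 first.

Put $Y=-\partial/\partial X$, entry by entry, so that $Yg_K=KXg_K$. Every operator is a noncommutative polynomial in the entries of $X$ and $Y$. Its *degree* counts both kinds of factor. The *symbol* of an operator of degree $e$ is its part of degree $e$, read as a commutative polynomial. Symbols multiply under composition.

For a polynomial $Q(K,X)$, define the polynomial $L*Q$ by

$$L(Qg_K)=(L*Q)\,g_K,$$

and put $Q_L=L*1$. The degree of such a polynomial always means its degree in $X$. Since $Y$ acts as $KX-\partial/\partial X$, we have the following rule. If $L$ has degree $e$ and symbol $h$, and $Q$ has degree at most $d$ with degree-$d$ part $q$, then

$$L*Q=h(X,KX)\,q+\text{terms of degree less than }d+e. \tag{7}$$

**Lemma 1** *If $L$ annihilates $M$, and $Lg_{K_0}\neq0$ for a positive definite $K_0$, then $K_0$ is detectable.*

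**Proof:** Choose a smooth $f$ of compact support with $\int f\,Lg_{K_0}\ne0$. Since $\int(L^tf)g_K=\int f\,Lg_K$, the real and imaginary parts of $L^tf$ are contrasts, and one of them has nonzero mean at $K_0$. ∎

The main obstacle is that the coefficients of $Q_L$ can grow rapidly with $K$. The next lemma controls its leading part, uniformly over all complex $K$.

**Lemma 2** *For each operator $L$ there is a constant $C$ with the following property. If $K$ is complex symmetric and $Q_L(K,\cdot)$ has degree at most $d$, then its degree-$d$ part $q$ satisfies*

$$|q(X)|\le C\left(\|X\|^2+\|KX\|^2\right)^{d/2}$$

*for all complex $X$, where $\|\cdot\|$ is the Frobenius norm.*

**Proof:** Let $s=nN$. Give the linear span of the $2s$ entries of $X$ and $Y$ the Hermitian product that makes them orthonormal. For any orthonormal basis $p_1,\dots,p_s,w_1,\dots,w_s$ of this space, there is a unique expansion in ordered monomials

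$$L=\sum_{|\mu|+|\nu|\le\deg L}c_{\mu\nu}\,p^\mu w^\nu ,$$

because the symbols of the ordered monomials form a basis of the polynomial ring. The coefficients depend continuously on the basis. The orthonormal bases form a compact set, so $\sum|c_{\mu\nu}|\le C$ for all of them.

Given $K$, choose the basis so that the $w_a$ span the same space as the $s$ entries of $Y-KX$. Then $w_ag_K=0$, and hence

$$Lg_K=\sum_\mu c_{\mu0}\,p^\mu g_K .$$

Let $\bar p_a$ be the linear form in $X$ obtained from $p_a$ by substituting $Y=KX$. The kernel of this substitution is the span of the $w_a$, so $\bar p_1,\dots,\bar p_s$ are linearly independent. By (7), $p^\mu*1$ equals $\bar p^{\,\mu}$ plus terms of lower degree.

It follows, descending from the top degree, that $c_{\mu0}=0$ for $|\mu|>d$, and that

$$q=\sum_{|\mu|=d}c_{\mu0}\,\bar p^{\,\mu}.$$

Finally, $|\bar p_a(X)|^2\le\|X\|^2+\|KX\|^2$ by the Cauchy–Schwarz inequality. ∎

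For an irreducible variety $V$, let $S_V$ be the ring of polynomial functions of $(K,X)\in V\times\mathbb C^{n\times N}$. Let $R_V$ be the subalgebra generated by the entries of $X$ and $KX$. Both are domains, graded by degree in $X$. The *leading form* of a nonzero element is its nonzero homogeneous part of highest degree.

**Lemma 3** *If $Q_L$ is nonzero in $S_V$, its leading form $q$ is integral over $R_V$.*

**Proof:** Let $d$ be the degree of $q$. Lemma 2 applies with this $d$ at every $K\in V$.

If $d=0$, then $q$ is bounded on $V$. Its image is a bounded constructible subset of $\mathbb C$, hence finite. Since $V$ is irreducible, $q$ is constant.

If $d\ge1$, let $\Gamma$ be the Zariski closure of the set of triples $(X,KX,q(K,X))$. By (A) and Lemma 2, every $(X,Y,t)\in\Gamma$ satisfies

$$|t|\le C\left(\|X\|^2+\|Y\|^2\right)^{d/2}.$$

Thus $t$ vanishes on $\Gamma\cap\{X=Y=0\}$. By the Nullstellensatz, for some $r\geq1$ we have in $S_V$

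$$q^r=\sum_{j\ge0}h_j(X,KX)\,q^j,$$

where the polynomials $h_j$ have no constant term. Take the homogeneous part of degree $rd$. Only terms with $j<r$ survive on the right, which leaves a monic equation for $q$ over $R_V$. ∎

**Proof of Theorem 2:** Let $\mathcal Q\subseteq S_V$ be the vector space of all $Q_L$. By Lemma 3 and (B), the leading forms of its elements generate a finitely generated $R_V$-module. Choose operators $L_1,\dots,L_t$ such that the leading forms $q_j$ of $Q_{L_j}$ generate this module. Put

$$d_j=\deg q_j,\qquad c=\max_j(\deg L_j-d_j)\ge0 .$$

We claim that

$$\text{every }Q\in\mathcal Q\text{ of degree at most }d\text{ equals }Q_L\text{ for some }L\text{ with }\deg L\le d+c. \tag{8}$$

We use induction on the degree, the case $Q=0$ being trivial. If $Q$ has degree $d$, its leading form is $\sum_jh_j(X,KX)q_j$, with each $h_j$ zero or homogeneous of degree $d-d_j$. Choose operators $H_j$ with symbols $h_j$. The operator $\sum_jH_jL_j$ has degree at most $d+c$. By (7),

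$$Q-\Big(\sum_jH_jL_j\Big)*1$$

is an element of $\mathcal Q$ of smaller degree. This proves (8).

Every homogeneous part of $h$ satisfies (6), so we may assume that $h$ is homogeneous, of degree $e\ge1$. Let $H$ be an operator with symbol $h$. By (6) and (7), $H$ raises degrees in $S_V$ by at most $e-1$. Therefore $H^{c+1}*1$ has degree at most $(c+1)(e-1)$ in $S_V$. By (8), it equals $Q_{L'}$ in $S_V$ for an operator $L'$ with

$$\deg L'\le(c+1)(e-1)+c=(c+1)e-1 .$$

The operator $L=H^{c+1}-L'$ thus annihilates $V$ and has symbol $h^{c+1}$. By (7), the part of $Q_L(K_0,\cdot)$ of degree $(c+1)e$ is $h(X,K_0X)^{c+1}$, which is nonzero. The last assertion of the theorem follows from Lemma 1. ∎

**Proof of Theorem 3:** If $r_N(V')>r_N(V)$, some polynomial vanishes on $\Lambda_N(V)$ but not on $\Lambda_N(V')$, and Theorem 2 supplies the operator.

If the ranks agree, then $\Lambda_N(V)=\Lambda_N(V')$ by irreducibility. Suppose that $L$ annihilates $V$ but not $V'$, and let $q$ be the leading form of $Q_L$ in $S_{V'}$. By Lemma 3, $q$ satisfies a monic equation over $R_{V'}$. Choose one of least degree. Its constant term $h(X,KX)$ is nonzero, because $S_{V'}$ is a domain.

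But $q$ vanishes whenever $K\in V$, so the equation forces $h$ to vanish on $\Lambda_N(V)=\Lambda_N(V')$. This is a contradiction. ∎

Let $V^*$ be the algebraic set of symmetric $K$ such that $Lg_K=0$ for every operator $L$ annihilating $V$. It contains $V$. When $V$ is the variety of a model, Lemma 1 shows that $V^*$ also contains every undetectable matrix.

**Lemma 4** *If $r_{N-1}(V)=\dim V$, then $r_N(V')>r_N(V)$ for every irreducible $V'\supsetneq V$. Consequently, with $N$ observations, $V$ is an irreducible component of $V^*$.*

**Proof:** We have $r_N(V)=\dim V$ and $r_{N-1}(V')\ge\dim V$. If the latter inequality is strict, the first assertion follows by monotonicity.

Otherwise, choose a smooth point of $V'$ and a matrix $X$ at which the rank $r_{N-1}(V')=\dim V$ is attained. Since $\dim V'>\dim V$, some tangent vector $E\ne0$ has $EX=0$. Append to $X$ a column $z$ with $Ez\ne0$. The kernel shrinks, so $r_N(V')>\dim V$.

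By Theorem 3, no irreducible $V'\supsetneq V$ can lie in $V^*$. ∎

We state the next lemma for *simple path diagrams*. These have arrows and bidirected edges, with at most one edge between any two nodes, and may contain directed cycles. Their models are

$$K=(I-A)^T\Omega^{-1}(I-A),$$

where $A$ is supported on the arrows, $I-A$ is invertible, and the error covariance $\Omega$ is supported on the diagonal and the bidirected edges.

**Lemma 5** *If a simple path diagram has $m$ edges and degeneracy at most $k$, its variety satisfies $r_{k+1}(V)=\dim V=n+m$.*

**Proof:** There are $n+m$ parameters, so $r_{k+1}(V)\le\dim V\le n+m$. At $A=0$, $\Omega=I$, the differential of the parametrization is $-(dA+dA^T+d\Omega)$. This is an isomorphism onto the symmetric matrices supported on the diagonal and the edges. It suffices to find an $X$ for which $E\mapsto EX$ is injective on that space.

Take an $n\times(k+1)$ Vandermonde matrix, so that any $k+1$ or fewer rows are independent. List the nodes in the reverse of their peeling order, so that each has at most $k$ earlier neighbors.

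Suppose that $EX=0$ with $E\ne0$, and consider the last nonzero row of $E$. By symmetry, its nonzero entries occur only at its own node and at earlier neighbors. It thus gives a linear dependence among at most $k+1$ rows of $X$, which is impossible. ∎

**Proof of Theorem 1:** Put $N=k+2$. Let $M_i$ be the model given by the first $i$ equations, with variety $V_i$ and parametrization $K_i(\theta)$. Its diagram is a subgraph of that of $M$, and so has degeneracy at most $k$. By Lemmas 4 and 5, $V_i$ is a component of $V_i^*$.

Let $\mathcal E$ consist of those $\theta$ for which, for some $i$, the matrix $K_i(\theta)$ also lies on another component of $V_i^*$. The other components do not contain $V_i$, so $\mathcal E$ lies in the zero set of a nonzero polynomial. For $\theta\notin\mathcal E$,

$$V_i^*\text{ and }V_i\text{ coincide in a neighborhood of }K_i(\theta). \tag{9}$$

*Part (i).* Fix $\theta\notin\mathcal E$ and $\gamma\ne0$. Let equation $i$ be the first whose part $\gamma_i$ of $\gamma$ is nonzero. We use only the first $i$ variables, and write $P_t$ for their distribution when $\gamma_i$ is replaced by $t\gamma_i$.

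Every matrix in $V_i$ has zero entries at the positions $(i,j)$ for which $j<i$ is not a parent of $i$. For $t\ne0$, the inverse covariance matrix of $P_t$ has a nonzero entry at such a position, so it lies outside $V_i$. It tends to $K_i(\theta)$ as $t\to0$. By (9) and Lemma 1, for some $t\in(0,1)$ there is a contrast $\psi$ for $M_i$ with nonzero mean under $P_t$.

To pass from $P_t$ to $P_1$, treat the free coefficients $a_{ij}$ and the error variance $\sigma_i^2$ at the chosen $\theta$ as constants. Form $X'$ by replacing row $i$ of the data with

$$x_i'=t\,x_i+(1-t)\sum_{j\in pa_i}a_{ij}x_j+\sqrt{1-t^2}\,\sigma_i\,\eta,$$

where $pa_i$ is the set of parents of $i$ and $\eta$ is an independent standard Gaussian vector. This transformation carries every member of $M_i$ to a member of $M_i$, and carries $P_1$ to $P_t$. Hence $E_\eta\,\psi(X')$ is a contrast for $M_i$, and so for $M$, with nonzero mean at $(\theta,\gamma)$.

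*Part (ii).* The mean of a contrast is continuous in $K$, so each contrast detects an open set of matrices. By Lindelöf's theorem, countably many contrasts $\psi_1,\psi_2,\dots$ with $|\psi_r|\le1$ detect all detectable matrices. Split $2N$ observations into halves $X^{(1)}$ and $X^{(2)}$, and put

$$\Psi=\sum_r2^{-r}\,\psi_r(X^{(1)})\,\psi_r(X^{(2)}).$$

Then $|\Psi|\le1$ and $E_K\Psi=\sum_r2^{-r}(E_K\psi_r)^2$. Use $\Psi$ in (5).

*Part (iii).* Take $k+2$ variables, and omit only the arrow between the last two, $u$ and $v$. The diagram has degeneracy $k$, and the model is $K_{uv}=0$.

Let $T$ consist of the entries of $XX^T$ other than $u\cdot v$. The model is an exponential family in $T$ with an open parameter set, so $T$ is complete and sufficient [Lehmann and Romano, 2005, Theorem 4.3.1]. Every contrast therefore satisfies $E_I[\psi\mid T]=0$.

For $N=k$, the first $k$ rows almost surely form an invertible matrix $Z$. Writing $u$ and $v$ as columns,

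$$u\cdot v=(Zu)^T(ZZ^T)^{-1}(Zv)$$

is a function of $T$. The likelihood ratio of any $K_0$ to $I$ is then a function of $T$ too, whence $E_{K_0}\psi=0$. ∎

## 5 REMARKS ON EXTENDING THEOREM 1

Correlated errors and feedback require no larger sample. Let $M$ come from a simple path diagram of degeneracy $k$, and let $M'$ be any model whose variety strictly contains that of $M$. For instance, $M'$ may add an edge between two nonadjacent nodes. By Lemmas 4 and 5 and Theorem 3, some operator on $k+2$ observations annihilates $M$ but not $M'$. By Lemma 1, almost every parameter value of $M'$ is detectable.

For Markov fields we can say exactly what is detectable. Let $G$ be an undirected graph, $\mathcal L$ the space of symmetric matrices supported on its edges and the diagonal, and $M(G)$ the set of positive definite members of $\mathcal L$. Let $T_G(X)$ consist of the corresponding entries of $XX^T$.

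Call a nonadjacent pair $(i,j)$ *determined* at sample size $N$ if $x_i\cdot x_j$ is almost everywhere a measurable function of $T_G(X)$. This is the inner-product version of a globally linked pair in rigidity theory. Write $r_N(G)$ for the rank of the variety of $M(G)$.

**Theorem 4** *(a) For the model $M(G)$, a matrix $K_0$ is detectable from $N$ observations if and only if $(K_0)_{ij}\ne0$ for some nonadjacent pair $(i,j)$ that is not determined at sample size $N$.*

*(b) For a nonadjacent pair $(i,j)$, let $N^*$ be the least $N$ with $r_N(G+ij)>r_N(G)$. The least sample size at which $(i,j)$ is not determined is $N^*$ or $N^*-1$.*

**Proof:** (a) By completeness and sufficiency, the contrasts are exactly the statistics $f-E_I[f\mid T_G]$ with $f$ bounded. Hence $K_0$ is undetectable if and only if its likelihood ratio to $I$ is almost everywhere a function of $T_G$. Equivalently,

$$\sum_{i<j,\ ij\notin G}(K_0)_{ij}\;x_i\cdot x_j \tag{10}$$

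must be such a function.

Multiplying the rows of $X$ by signs $s_1,\dots,s_n$ preserves the class of functions of $T_G$. Averaging the transforms of (10) with weights $s_is_j$ isolates the term $(i,j)$. So (10) is a function of $T_G$ if and only if each of its terms is.

(b) At $N=N^*$, Theorem 3 and Lemma 1 make some member of $M(G+ij)$ detectable. By (a), the pair is not determined. It remains to show that the pair is determined at $N$ whenever $r_{N+1}(G+ij)=r_{N+1}(G)$. This implication belongs to rigidity theory. We include a proof by the stress method of [Connelly, 2005; Garamvölgyi, 2023], without claiming it as new.

Fix a generic real $X$, and let $X'$ satisfy $T_G(X')=T_G(X)$. Call $W\in\mathcal L$ a *stress* of $X$ if $WX=0$. Under the trace pairing, the stresses are the linear functionals that vanish on the image of the differential of $T_G$ at $X$. By genericity, that image is the whole tangent space at $T_G(X)$ of the Zariski closure of the range of $T_G$. The differential at $X'$ maps into the same space. Hence every stress of $X$ is a stress of $X'$.

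Put $F=e_ie_j^T+e_je_i^T$. By the equality of ranks, for a generic column $z$ there is a $K_z\in\mathcal L$ with

$$FX=K_zX,\qquad Fz=K_zz.$$

Fix one $K_1\in\mathcal L$ with $FX=K_1X$. Then $K_z-K_1$ is a stress of $X$, so

$$X'^T(F-K_1)z=X'^T(K_z-K_1)z=0 .$$

Since $z$ is generic, $FX'=K_1X'$. Therefore

$$2\,x_i'\cdot x_j'=\operatorname{tr}(K_1X'X'^T)=\operatorname{tr}(K_1XX^T)=2\,x_i\cdot x_j .$$

Outside a proper algebraic set, $x_i\cdot x_j$ is thus a semialgebraic, hence measurable, function of $T_G$. ∎

Pearl and Meshkat asked how to test nondecomposable graphs economically. Theorem 4 answers this question when economy is measured in observations, and the gain over separators can be large.

For example, join two cliques by $m$ disjoint edges, and take $i$ and $j$ in different cliques, away from those edges. Every separator of $i$ and $j$ has at least $m$ nodes. Suppose that $FX=KX$ with $K\in\mathcal L$. Take the exterior product of $x_a$ with row $a$ of this equation, and sum over the clique of $i$. The terms within the clique cancel, which puts $x_i\wedge x_j$ in the span of the $m$ products $x_a\wedge x_b$ along the joining edges. This fails for generic $X$ once $N(N-1)/2>m$. About $\sqrt{2m}$ observations therefore detect every alternative with $K_{ij}\ne0$.

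Rigidity also sharpens Theorem 1. Lemma 5 needs only the injectivity of $E\mapsto EX$, so $k+1$ can be replaced by the graph rank that Gross and Sullivant [2018] use to bound maximum likelihood thresholds. That rank is at most four for planar graphs. Five observations thus suffice in part (i) for every planar diagram.

Two questions remain open. We have not shown that the exceptional set $\mathcal E$ can always be taken empty, although the test of Section 2 needs no such exception. We also have no useful bound on the degree of the operators, or on the amount by which the power exceeds $\alpha$. The operators of any given degree are found by solving the linear equations $Q_L(K(\theta),X)\equiv0$, but choosing powerful tests among them is a separate problem.
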